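\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{0+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Parity Criterion for Stabilizing Stationary Patterns of Two or More Diffusers by Intracellular Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which stationary patterns of diffusible molecules can be made stable by immobile species inside the cells, when the steady-state equations of the diffusers are kept fixed. The medium is a smooth bounded domain or a box with no-flux boundary, and stability is local and exponential in the supremum norm. With one diffuser, no circuit stabilizes an unstable pattern. We prove that with two or more diffusers, a nonconstant pattern can be stabilized if and only if it is nondegenerate and has an even number of positive eigenvalues. However many modes are unstable, one bistable immobile species suffices, in general with a discontinuous profile. If the cells of some open set are identified by their diffuser concentrations, one monostable species with a smooth profile suffices. For two diffusers in dimension at least two, and under sign conditions met by the standard activator-inhibitor models, the immobile species can be a bound form of the activator with regulated binding rates.
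\end{abstract}

\section{Introduction}

Engineered cells coordinate through the few molecules that cross their membranes, while the circuit inside each cell can be elaborate. A basic design question is therefore how far internal circuitry can compensate for a shortage of diffusers.

Hsia {\it et al.} \cite{Hsia} showed that one diffuser can destabilize a uniform population. Hori, Miyazako, Kumagai and Hara \cite{Hori} analyzed this situation by viewing the cell as a transfer function in feedback with the Laplacian. They proved that an instability at finite wavelength needs three species, and they deduced from the real-axis rule of the root locus that it is always oscillatory. Stationary patterns meet a similar barrier. On a convex domain a scalar equation has no stable pattern \cite{Casten,Matano}, and regular patterns remain unstable when immobile species with an invertible Jacobian are attached \cite{MKS,Cygan}. Stable patterns can be obtained by making the net production rate of the diffuser jump in space \cite{Cygan2}.

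With several diffusers, immobile species are known to matter. Lengyel and Epstein \cite{LE} and Pearson and Bruno \cite{PB} observed that reversible binding to an immobile substrate leaves the steady states unchanged but can suppress oscillations. Later work studied the instabilities of uniform states \cite{Klika,Munnich}, constructed discontinuous patterns from them \cite{Munnich}, and justified linearization at a given steady state \cite{Kowall}. To our knowledge, it has not been determined which stationary patterns a suitable circuit can make stable.

In this paper we answer this question. We fix the elliptic system satisfied by the diffusers at steady state and allow every internal circuit that leads to this system. Let $L$ be its linearization at a nonconstant solution. With one diffuser, the solution can be stabilized only if $L$ is already stable, which is essentially known \cite{Cygan}. Our main result, Theorem~\ref{main}, is that with two or more diffusers it can be stabilized exactly when $L$ is invertible and has an even number of positive eigenvalues. The diffusion coefficients may be equal, and a single bistable immobile species achieves everything that any circuit can achieve. Theorem~\ref{mono} replaces the bistable species by a monostable one under an asymmetry assumption that cannot be omitted. Theorem~\ref{bind} shows that for activator-inhibitor kinetics in dimension at least two, one regulated binding reaction is enough.

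The necessity of even parity is familiar from strong stabilization \cite{Youla} and from the odd-number limitation of delayed feedback \cite{Nakajima}. The closest sufficiency result that we know is due to \"Unyelio\u{g}lu, \"Ozg\"uler and \"Ozg\"uner \cite{Unyelioglu}. It treats finite dimensional plants with finitely many control stations under a connectivity assumption, and each station receives its own controller of unrestricted order. Here there is a continuum of stations, and all of them run the same circuit with one state variable. Our proof reduces stabilization to finding a path of invertible Schr\"odinger operators, and then removes the singular points of a path in pairs by a Perron--Frobenius argument. The reduction borrows two classical devices, widely separated time scales \cite{Fisher} and chattering \cite{Warga}.

Section~\ref{model} sets up the model. Section~\ref{method} gives the reduction to paths and an explicit example. The parity criterion is proved in Section~\ref{conditions} and applied to binding reactions in Section~\ref{application}. The longer proofs are collected in the Appendix.

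We write $j=\sqrt{-1}$ and $\Cp=\{s:\mathrm{Re}[s]\ge0\}$. The standard basis vectors are $e_i$, the indicator of a set $E$ is $\one_E$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. An operator is Hurwitz if its spectrum does not meet $\Cp$.

\section{Modeling of Networks with Several Diffusers}
\label{model}

\subsection{Model description}

Let $\Omega\subset\R^N$, $N\ge1$, be a box or a bounded connected domain with smooth boundary. The concentrations $u(\xi,t)\in\R^m$ of the diffusers and $z(\xi,t)\in\R^n$ of the immobile species obey
\begin{equation}
\partial_tu=D\nabla^2u+F(u,z),\qquad \partial_tz=G(u,z),
\label{system}
\end{equation}
with the Neumann condition for $u$. Here $D=\mathrm{diag}(d_1,\dots,d_m)$ with $d_i>0$. The pair of smooth maps $(F,G)$ is called the {\it circuit}. It is the same in every cell. The model of \cite{Hori} is the case $m=1$.

Fix a smooth map $f:\R^m\to\R^m$. The circuit has {\it response} $f$ if $G(u,z)=0$ implies $F(u,z)=f(u)$. Thus $f(u)$ is the net secretion of a cell at rest in the environment $u$. At any steady state of such a circuit, the diffusers satisfy
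\begin{equation}
D\nabla^2U+f(U)=0 .
\label{steady}
\end{equation}
A {\it pattern} is a bounded nonconstant solution of (\ref{steady}) with the Neumann condition. It is smooth in $\Omega$ and continuous on $\overline\Omega$. We put
\[
L:=D\nabla^2+f'(U)
\]
and call $U$ {\it nondegenerate} if $L$ is invertible. Let $\nu(L)$ be the number of eigenvalues of $L$ in $(0,\infty)$, counted with algebraic multiplicity. It has the same parity as the number of eigenvalues with positive real part.

\begin{definition}
A circuit with response $f$ {\it stabilizes} $U$ if (\ref{system}) has a bounded steady state $(U,Z)$ that is exponentially stable in $L^\infty$. That is, for some $C,\delta>0$, every mild solution starting at a sufficiently small distance $\eps$ from $(U,Z)$ stays within distance $C\eps e^{-\delta t}$ of it.
\end{definition}

We call a circuit {\it monostable} if $G(u,\cdot)$ has exactly one zero for each $u$. The circuits in our theorems have $n=1$ and the form
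\begin{equation}
\partial_tu=D\nabla^2u+f(u)-b(u)\rho(u,z),\qquad \partial_tz=\rho(u,z),
\label{one}
\end{equation}
which has response $f$ for any $b$ and $\rho$. We use a monostable and a bistable rate,
\[
\rho_1:=\omega(u)\bigl(H(u)-z\bigr),\qquad
\rho_2:=\frac{\omega(u)}{2}\,z\Bigl(1-\frac{z^2}{H(u)^2}\Bigr),
\]
with smooth functions $\omega,H>0$. In the second case $z$ is measured from a reference concentration.

\subsection{Control theoretic formulation}

Let $(U,Z)$ be a bounded steady state, and evaluate the Jacobian blocks $F_u,F_z,G_u,G_z$ at it. Eliminating $z$ from the linearization gives
\[
T(s):=D\nabla^2+F_u+F_z(sI-G_z)^{-1}G_u-sI .
\]
The next lemma extends the stability test of \cite{Hori} to nonuniform states. Results of this kind are in \cite{Kowall}, and the Appendix contains a short proof of the form we need.

\begin{lemma}\label{test}
Consider a circuit with response $f$. A bounded steady state $(U,Z)$ is exponentially stable in $L^\infty$ if and only if
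{\rm (i)} every matrix in the essential range of $G_z$ is Hurwitz, and
{\rm (ii)} $T(s)$ is invertible for all $s\in\Cp$.
In this case $T(0)=L$.
\end{lemma}

A {\it potential} is a bounded measurable $m\times m$ matrix function $W$ on $\Omega$, with the $L^\infty$ norm. We use the following standard facts.

\smallskip\noindent
(F1) The operator $D\nabla^2+W$ has compact resolvent in $L^2$, and its numerical range lies in $\{\mathrm{Re}[s]\le\|W\|,\ |\mathrm{Im}[s]|\le\|W\|\}$. Its eigenfunctions are continuous on $\overline\Omega$, and its eigenvalues depend continuously on $W$ \cite{Kato}.

\smallskip\noindent
(F2) A vector function $\phi\in H^2_{\rm loc}(\Omega)$ with $|\nabla^2\phi|\le C|\phi|$ that vanishes to infinite order at a point is identically zero \cite{Aronszajn}. In particular, the zero set of an eigenfunction is nowhere dense.

\smallskip\noindent
(F3) The Neumann heat kernel $\Gamma_t(\xi,\eta)$ is positive and continuous on $(0,\infty)\times\overline\Omega\times\overline\Omega$. For $t\le1$ it satisfies $\Gamma_t(\xi,\eta)\le Ct^{-N/2}$ and $\Gamma_t(\xi,\xi)\ge C^{-1}t^{-N/2}$ \cite{Davies}.

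\section{Stabilizability Analysis Method}
\label{method}

\subsection{Path criterion based on the real axis}

Condition (ii) of Lemma~\ref{test} involves the whole half plane. We show that for the purpose of design only the real axis matters.

\begin{definition}
A {\it stabilizing path} for $U$ is a norm-continuous family of real potentials $W_\tau$, $0\le\tau\le1$, such that $W_0=0$, every $L+W_\tau$ is invertible, and $L+W_1$ is Hurwitz. It is {\it $U$-measurable} if each $W_\tau(\xi)$ is a Borel function of $U(\xi)$.
\end{definition}

\begin{proposition}\label{path}
Consider patterns of (\ref{steady}).

\noindent{\rm (a)} If a circuit with response $f$ stabilizes $U$, then $U$ has a stabilizing path. If the circuit is monostable, the path can be taken $U$-measurable.

\noindent{\rm (b)} If $U$ has a $U$-measurable stabilizing path, then a circuit (\ref{one}) with $\rho=\rho_1$ stabilizes $U$.

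\noindent{\rm (c)} If each of finitely many patterns has a stabilizing path, then one circuit (\ref{one}) with $\rho=\rho_2$ stabilizes all of them.

\noindent In {\rm (b)} and {\rm (c)} one can take $b\equiv e_1$ if the potentials of the paths vanish outside their first row.
\end{proposition}

The proof is in the Appendix. For (a), one reads $T(s)$ along the positive real axis. For the converse, a bank of high-pass filters with widely separated rates makes $T(s)$ follow the path as $|s|$ grows, whatever the argument of $s$. Each cell then needs to run only one filter, selected by the concentrations it senses, because diffusion averages over neighboring cells.

\subsection{Example: a second diffuser that stays uniform}

Let $U_1$ be a nondegenerate pattern of the scalar equation $d\nabla^2U_1+f_0(U_1)=0$. Add a second diffuser with the same coefficient $d$, and take
\[
f(u)=\bigl(f_0(u_1),\ f_0'(u_1)(u_2-1)\bigr),\qquad U=(U_1,1).
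\]
Then $L$ consists of two copies of the self-adjoint operator $d\nabla^2+f_0'(U_1)$, so $\nu(L)$ is even. In this case a circuit can be written down. Put $y=u_1+ju_2$, let $z\in\mathbb C$ represent two immobile species, and consider
\[
\partial_ty=d\nabla^2y+f_1(u)+jf_2(u)-(\alpha-\beta)(y-z),\qquad \partial_tz=\beta(y-z),
\]
with $\alpha=2\kappa(1+j)$, $\beta=\kappa(1-j)$ and $\kappa>0$. This circuit is monostable and has response $f$. Its linearization is complex linear, and an eigenvalue $\lambda$ of the scalar operator contributes the roots of
\[
s^2+(\alpha-\lambda)s-\lambda\beta=0
\]
and their conjugates.

A polynomial $s^2+(a_1+jb_1)s+a_2+jb_2$ is Hurwitz if and only if $a_1>0$ and $a_1^2a_2+a_1b_1b_2-b_2^2>0$. Here these two quantities are
\[
2\kappa-\lambda\qquad\text{and}\qquad \kappa\lambda^2(\kappa-\lambda).
\]
Thus the root locus touches the imaginary axis at $\lambda=0$ and returns to the left. By Lemma~\ref{test}, the circuit stabilizes $U$ whenever $\kappa>\max f_0'(U_1)$. For $f_0(u_1)=u_1-u_1^3$ and $\kappa=2$, one polynomial circuit stabilizes every nondegenerate pattern $U_1$ on every domain.

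In this example the unstable modes come in identical pairs. The next section shows that unrelated modes can be paired as well.

\section{Conditions for Stabilization of Stationary Patterns}
\label{conditions}

\subsection{Parity criterion}

\begin{theorem}\label{main}
Consider a pattern $U$ of (\ref{steady}).

\noindent{\rm (a)} If $m=1$, some circuit with response $f$ stabilizes $U$ if and only if $L$ is Hurwitz.

\noindent{\rm (b)} If $m\ge2$, some circuit with response $f$ stabilizes $U$ if and only if $L$ is invertible and $\nu(L)$ is even. Moreover, any finite set of such patterns is stabilized by a single circuit (\ref{one}) with one bistable immobile species, $\rho=\rho_2$.
\end{theorem}

Three species, two of them diffusers, are therefore the least with which a circuit can stabilize an unstable pattern. The remaining obstruction is removed by one more diffuser.

\begin{corollary}
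Let $m\ge1$ and let $U$ be any nondegenerate pattern. One can append to (\ref{steady}) an equation for one more diffuser, whose only solution is the constant $1$, so that $(U,1)$ is stabilized by one bistable immobile species.
\end{corollary}

\begin{proof}
Append $\nabla^2v+c(v-1)=0$. If $\nu(L)$ is even, take $c<0$. Otherwise take $c>0$ below the first positive eigenvalue of $-\nabla^2$. Theorem~\ref{main}(b) then applies.
\end{proof}

In Theorem~\ref{main} the steady profile is $Z=\pm H(U)$, and the sign varies from cell to cell. Under an asymmetry assumption the cells need no such memory. Call $\xi_0\in\overline\Omega$ a {\it landmark} if $U(\xi)\ne U(\xi_0)$ for every other $\xi\in\overline\Omega$. For instance, a unique point of maximum of one concentration is a landmark.

\begin{theorem}\label{mono}
Consider a nondegenerate pattern $U$ with $m\ge2$ and $\nu(L)$ even. Suppose that {\rm (A)} or {\rm (B)} holds.

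\noindent{\rm (A)} The set of landmarks has nonempty interior.

\noindent{\rm (B)} $N\ge2$, the eigenvalues of $L$ in $(0,\infty)$ are algebraically simple, and there is a landmark at which none of the corresponding eigenfunctions of $L$ and $L^*$ is the zero vector.

\noindent Then a monostable circuit (\ref{one}) with $\rho=\rho_1$ stabilizes $U$. The steady state $(U,H(U))$ is as smooth as $U$.
\end{theorem}

\begin{remark}
Some such assumption is needed. On an interval, let $f(u)=(u_1-u_1^3,-u_2)$, and let $U=(U_1,0)$ be a pattern in which $U_1$ has two zeros. It is symmetric about the midpoint and nondegenerate, and $L$ has exactly two positive eigenvalues, with one even and one odd eigenfunction (see the analysis of the Chafee--Infante problem in \cite{Henry}). A $U$-measurable path would restrict to the even functions, where the number of positive eigenvalues is odd. By the necessity argument below, no monostable circuit stabilizes $U$, although a bistable one does.
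\end{remark}

\subsection{Removing crossings in pairs}

Suppose that $L$ is invertible, and let $V$ be a real potential such that $L+V$ is Hurwitz. Let $X$ be a real potential, so small that the segment from $L$ to $L+X$ consists of invertible operators and $L+X+V$ is Hurwitz. Put
\[
L_\tau:=L+X+\tau V,\qquad 0\le\tau\le1 .
\]
A {\it crossing} is a value $\tau_0$ at which $L_{\tau_0}$ is not invertible. It is {\it simple} if the kernels of $L_{\tau_0}$ and $L_{\tau_0}^*$ are spanned by real functions $\phi$ and $\psi$, respectively, with $\langle\psi,V\phi\rangle\ne0$. By Lyapunov--Schmidt reduction, for a small potential $Y$ the operator $L_{\tau_0}+Y$ is then invertible if and only if a scalar
\begin{equation}
\Lambda(Y)=\langle\psi,Y\phi\rangle+O(\|Y\|^2)
\label{LS}
\end{equation}
is nonzero. Moreover, $(\tau-\tau_0)L_\tau^{-1}$ converges in norm to $\phi\langle\psi,\cdot\rangle/\langle\psi,V\phi\rangle$ as $\tau\to\tau_0$.

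\begin{lemma}\label{generic}
{\rm (a)} For every closed ball $B\subset\Omega$ there are arbitrarily small $X$, supported in $B$, for which all crossings are simple.
{\rm (b)} If all crossings are simple, their number is finite and has the parity of $\nu(L)$.
\end{lemma}

Let $\tau_-<\tau_+$ be consecutive simple crossings. Normalize their null vectors by $\langle\psi_\pm,V\phi_\pm\rangle=\pm1$, and define
\[
R_\tau:=-\gamma(\tau)L_\tau^{-1},\qquad
\gamma(\tau):=\frac{(\tau-\tau_-)(\tau_+-\tau)}{\tau_+-\tau_-}.
\]
These compact integral operators extend norm-continuously to $[\tau_-,\tau_+]$, with kernels $R_{\tau_\pm}(\xi,\eta)=\phi_\pm(\xi)\psi_\pm(\eta)^T$ at the ends. The key observation is that if one scalar channel of $R_\tau$ is positive on a set of cells, then feedback through this channel bypasses both crossings.

\begin{lemma}\label{bridge}
Let $E\subset\Omega$ have positive measure, let $p\in\R^m$, and let $q:[0,1]\to\R^m$ be continuous. Suppose that for every $\tau\in[\tau_-,\tau_+]$,
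\begin{equation}
q(\tau)^TR_\tau(\xi,\eta)\,p>0\quad\text{for almost all }(\xi,\eta)\in E\times E.
\label{positive}
\end{equation}
Then, for small $\eps>0$, the operators $L_{\tau_--\eps}$ and $L_{\tau_++\eps}$ are joined by a path of invertible operators of the form
\[
L(\tau,g):=L_\tau+g\one_E\,p\,q(\tau)^T,\qquad g\ge0 .
\]
\end{lemma}

\begin{proof}
Let $K_\tau$ be the operator on $L^2(E)$ with the kernel (\ref{positive}). By Jentzsch's theorem \cite[Ch.~V]{Schaefer}, the spectral radius of a compact operator with an almost everywhere positive kernel is positive and is an algebraically simple eigenvalue. Denote it by $r(\tau)$. It is continuous in $\tau$. Since it is simple and $[\tau_-,\tau_+]$ is compact, there is $\vartheta>0$ such that $r(\tau)/(1+\vartheta)$ is not an eigenvalue of $K_\tau$ for any $\tau$ in this interval.

Let $\tau_-<\tau<\tau_+$ and $g>0$. If $L(\tau,g)\phi=0$ with $\phi\ne0$, then $y=\one_Eq^T\phi$ is nonzero and satisfies $K_\tau y=(\gamma(\tau)/g)y$. Hence $L(\tau,g)$ is invertible along the open arc
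\[
g=g(\tau):=(1+\vartheta)\gamma(\tau)/r(\tau).
\]

It remains to connect the ends of this arc to the axis $g=0$. Near $\tau_\pm$ use the coordinate $x=\mp(\tau-\tau_\pm)$, which is positive between the crossings. For $x,g=O(\eps)$, formula (\ref{LS}) gives
\[
\Lambda=-x+g\,r(\tau_\pm)+o(\eps),
\]
because $K_{\tau_\pm}$ has rank one and so $r(\tau_\pm)=\langle\psi_\pm,\one_E\,p\,q(\tau_\pm)^T\phi_\pm\rangle$. At $(x,g)=(-\eps,0)$ we get $\Lambda=\eps+o(\eps)$. At the point of the arc with $x=\eps$ we get $\Lambda=\vartheta\eps+o(\eps)$. Therefore $\Lambda>0$ on the segment between these two points. The two segments and the part of the arc between them form the required path.
\end{proof}

The next two lemmas supply the positive channel. This is the only place where a second diffuser is needed.

\begin{lemma}\label{high}
Let $N\ge2$, $\xi_0\in\overline\Omega$ and $p\in\R^m$. Suppose that, for both signs, $p^T\psi_\pm(\xi_0)\ne0$ and the vectors $\phi_\pm(\xi_0)$ and $D^{-1}p$ are linearly independent. Then there is a continuous $q$ such that (\ref{positive}) holds for every $E$ in a sufficiently small neighborhood of $\xi_0$.
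\end{lemma}

\begin{lemma}\label{low}
Let $N=1$ and $m\ge2$. Then $X$ in Lemma~\ref{generic}{\rm (a)} can be chosen so that, for each pair of consecutive crossings, (\ref{positive}) holds with some $p$, some continuous $q$ and some interval $E\subset B$.
\end{lemma}

Lemmas~\ref{generic}, \ref{high} and \ref{low} are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{main}]
If $U$ is stabilized, Proposition~\ref{path}(a) gives a stabilizing path. In particular, $L$ is invertible. Along the path no eigenvalue passes through zero, and by (F1) none escapes to $+\infty$. Eigenvalues can therefore enter or leave $(0,\infty)$ only in conjugate pairs. As $\nu(L+W_1)=0$, the number $\nu(L)$ is even. If $m=1$, the operators are self-adjoint, so $\nu(L)=0$ and $L$ is Hurwitz. The converse in (a) holds with $F=f$ and $G=-z$.

Now let $m\ge2$, with $L$ invertible and $\nu(L)$ even. Take $V=-cI$ with $c>\|f'(U)\|$ and any closed ball $B\subset\Omega$. Choose $X$ by Lemma~\ref{generic}, or by Lemma~\ref{low} if $N=1$. The number of crossings is even, and we group them into consecutive pairs.

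If $N\ge2$, use (F2) to choose $\xi_0$ in the interior of $B$ at which none of the null vectors $\phi,\psi$ vanishes. Since $m\ge2$, the hypotheses of Lemma~\ref{high} exclude only those $p$ that lie in finitely many proper subspaces. Thus in every dimension each pair satisfies (\ref{positive}) with some $E\subset B$.

Go from $L$ to $L+X$ along a segment, and then follow $L_\tau$ to $\tau=1$, bypassing each pair by Lemma~\ref{bridge}. This is a stabilizing path, and Proposition~\ref{path}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mono}]
By Proposition~\ref{path}(b), it is enough to make the path above $U$-measurable. Under (A), let $B$ consist of landmarks. Then $U|_B$ is a homeomorphism onto its image and $U^{-1}(U(B))=B$, so every Borel function supported in $B$ is a Borel function of $U$.

Under (B), take $X=0$. The crossings are the positive eigenvalues of $L$ divided by $c$, and they are simple. Apply Lemma~\ref{high} at the given landmark $\xi_0$, with $E=\{\xi\in\Omega:|U(\xi)-U(\xi_0)|<\eps\}$. This set has positive measure, and it shrinks to $\xi_0$ as $\eps\to0$ because $\overline\Omega$ is compact.
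\end{proof}

\section{Application to a Single Binding Reaction}
\label{application}

We now restrict the circuit to the mechanism of \cite{LE}. There are two diffusers, and the first binds reversibly to an immobile substrate:
\begin{equation}
\begin{aligned}
\partial_tu_1&=d_1\nabla^2u_1+f_1(u)-k_+u_1+k_-z,\\
\partial_tu_2&=d_2\nabla^2u_2+f_2(u),\\
\partial_tz&=k_+u_1-k_-z .
\end{aligned}
\label{binding}
\end{equation}
We allow the cell to regulate the rates $k_\pm$.

\begin{theorem}\label{bind}
Consider a pattern $U$ with $m=2$ and $N\ge2$. Suppose that
\begin{equation}
u_1>0,\qquad \partial f_2/\partial u_1\ne0,\qquad \partial f_2/\partial u_2<0\qquad\text{on }U(\overline\Omega).
\label{signs}
\end{equation}
Then (\ref{binding}) stabilizes $U$ for some smooth positive rates $k_\pm(u,z)$ if and only if $L$ is invertible and $\nu(L)$ is even. Under {\rm (A)}, the rates can be taken independent of $z$.
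\end{theorem}

Condition (\ref{signs}) holds for all positive patterns of the Gierer--Meinhardt, Schnakenberg and Gray--Scott models, with $u_1$ the activator.

\begin{proof}
The circuit (\ref{binding}) has response $f$, so necessity follows from Theorem~\ref{main}. For sufficiency, we build a path that changes only the first row of $f'(U)$. Let $V$ be the potential that turns this row into $(-1,0)$. It is a function of $U$. The operator $L+V$ is triangular with negative definite diagonal blocks, so it is Hurwitz.

Consider null vectors $\phi\ne0$ of $L_\tau$ and $\psi\ne0$ of $L_\tau^*$, where $X$ vanishes outside its first row. If $\phi_2$ vanished on an open set, the second equation for $\phi$ and (\ref{signs}) would make $\phi_1$ vanish there too, contrary to (F2). The first equation for $\psi$ gives the same conclusion for $\psi_1$. Thus $\phi_2$ and $\psi_1$ have nowhere dense zero sets. In particular, $\psi_1\phi$ does not vanish identically on $B$, so the proof of Lemma~\ref{generic}(a) works with $X$ restricted to the first row. Lemma~\ref{high} applies with $p=e_1$ at an interior point of $B$ where all the $\phi_2$ and $\psi_1$ are nonzero. The path in the proof of Theorem~\ref{main} then changes only the first row. Under (A) it is $U$-measurable if $B$ consists of landmarks.

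Proposition~\ref{path} now gives a stabilizing circuit (\ref{one}) with $b\equiv e_1$. If $\rho=\rho_1$, put $k_-=\omega$ and $k_+=\omega H/u_1$. If $\rho=\rho_2$, shift $z$ so that $Z\ge1$, let $k_-$ be a large constant, and put $k_+=(\rho+k_-z)/u_1$. These rates are positive near the closure of the range of $(U,Z)$. Any smooth positive extension gives the same linearization.
\end{proof}

\section{Conclusion}

We have characterized the stationary patterns that an intracellular circuit with a given response can stabilize. With one diffuser, circuits add no stable pattern. With two or more, they can stabilize exactly the nondegenerate patterns with an even number of positive eigenvalues, and one bistable immobile species is enough. A monostable species is enough under either asymmetry condition of Theorem~\ref{mono}.

These are local existence results. The rate functions in the general construction vary rapidly, and we have not estimated the decay rate or the basin of attraction. In particular, we do not claim that the pattern emerges from a uniform state. For monostable circuits and symmetric patterns, Proposition~\ref{path} is an exact criterion, but we do not know whether it reduces to one parity condition for each symmetry class.

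\appendix

\subsection{Proof of Lemma~\ref{test}}

Let $S(t)$ be the semigroup of the linearized system. The nonlinear remainder is quadratic in $L^\infty$. Hence the steady state is exponentially stable if and only if $S(t)$ decays exponentially in $L^\infty$. One direction follows from Gronwall's inequality, and the other by differentiating the flow at the steady state.

Suppose that $S(t)$ decays. Let $Q$ belong to the essential range of $G_z$, and suppose that $Qv=sv$ with $|v|=1$ and $s\in\Cp$. Choose sets $E$ of positive measure with $|E|\to0$ and $\sup_E|G_z-Q|\to0$. On a fixed time interval, the function $(0,e^{st}v\one_E)$ solves the linearized system up to a residual. The $z$-component of the residual tends to zero in $L^\infty$. The $u$-component is bounded and tends to zero in $L^2$, so by (F3) its Duhamel integral against $e^{tD\nabla^2}$ tends to zero in $L^\infty$. Gronwall's inequality gives $\|S(t)\|_{L^\infty\to L^\infty}\ge1$ for every $t$, a contradiction. This proves (i). A null vector $\phi$ of $T(s)$ gives the solution $e^{st}(\phi,(sI-G_z)^{-1}G_u\phi)$ in $L^\infty$. Together with (F1), this proves (ii).

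Conversely, (i) and (ii) place $\Cp$ in the resolvent set of the generator in $L^2$. The generator is a bounded perturbation of a nonpositive self-adjoint operator, so $S(t)$ is analytic and decays exponentially in $L^2$. By (i) and compactness of the essential range, $e^{tG_z}$ decays exponentially and uniformly in $\xi$. Let $\delta>0$ be smaller than both rates. For a solution $(u,z)$ of the linearized system with initial $L^\infty$ norm one, put $M(t)=\sup_{t'\le t}e^{\delta t'}\|u(t')\|_\infty$. The equation for $z$ gives $e^{\delta t}\|z(t)\|_\infty\le C(1+M(t))$. Duhamel's formula on $[t-\eps,t]$, with (F3) and the decay in $L^2$, gives
\[
e^{\delta t}\|u(t)\|_\infty\le C_\eps+C\eps(1+M(t)),
\]
where $C$ does not depend on $\eps\le1$. For small $\eps$ this shows that $M$ is bounded.

Finally, (i) gives a local branch $z=\zeta(u)$ of $G=0$ through almost every $(U(\xi),Z(\xi))$. Differentiating $F(u,\zeta(u))=f(u)$ yields $T(0)=L$. \hfill$\Box$

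\subsection{Proof of Proposition~\ref{path}}

For (a), take $W_\tau=T(c\tau)-L$ with a large $c>0$. This is a stabilizing path by Lemma~\ref{test} and (F1). If the circuit is monostable, the zero of $G(u,\cdot)$ has a closed graph and is therefore a Borel function of $u$. Hence the path is $U$-measurable. We prove (b) and (c) together.

\smallskip\noindent{\bf Step 1: a bank of filters.}
By (F1), there is a constant $C$ that bounds $\|(L+W_\tau)^{-1}\|$ for all $\tau$ and $\|(L+W_1-s)^{-1}\|$ for all $s\in\Cp$. Choose $J$ so that the increments $Y_k=W_{k/J}-W_{(k-1)/J}$, $1\le k\le J$, have norm at most $1/(2C)$. Put
\[
\omega_k=\eps^{2(J+1-k)},\qquad w_k(s)=\frac{s}{s+\omega_k},\qquad
T_*(s)=L-s+\sum_{k=1}^Jw_k(s)Y_k .
\]
On $\Cp$ we have $|w_k|\le\min(1,|s|/\omega_k)$ and $|1-w_k|\le\omega_k/|s|$. If $|s|\ge\eps$, it follows that $T_*(s)=L+W_1-s+O(\eps)$. If $|s|<\eps$, let $k$ be the least index with $|s|<\omega_k/\eps$. Then $|1-w_i|\le\eps$ for $i<k$ and $|w_i|\le\eps$ for $i>k$, so
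\[
T_*(s)=L+W_{(k-1)/J}+w_k(s)Y_k+O(\eps).
\]
Fix a small $\eps$. By the Neumann series, $T_*(s)$ is invertible for all $s\in\Cp$.

A {\it type} is a triple $a=(k,i,i')$ with $1\le k\le J$ and $1\le i,i'\le m$. If the path involves only the first row, we use only $i=1$. Let $P$ be the number of types. For a large constant $M$, define
\[
\omega_a=\omega_k,\quad w_a=w_k,\quad b_a=e_i,\quad c_a=-Me_{i'},\quad y_a=P(Y_k)_{ii'}/M ,
\]
so that $|y_a(\xi)|\le1$. Then
\begin{equation}
T_*(s)=L-s-\frac1P\sum_aw_a(s)\,y_a\,b_ac_a^T .
\label{average}
\end{equation}
In case (c), the same $J,\eps,M$ serve all the patterns.

\smallskip\noindent{\bf Step 2: assigning types to cells.}
Let $\mu$ be the image of Lebesgue measure under $U$. In case (c), let it be the sum of these images over the patterns. The measure $\mu$ has no atoms. Indeed, suppose that $U$ equals a constant $\bar u$ on a set of positive measure. The smooth function $U-\bar u$ vanishes to infinite order at a density point of this set. Then $f(\bar u)=0$, so $|\nabla^2(U-\bar u)|\le C|U-\bar u|$, and (F2) makes $U$ constant.

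Given finitely many nonnegative Borel weights on $\R^m$ with sum one, we can therefore split each dyadic cube of side $2^{-\ell}$ into Borel pieces whose measures are the integrals of the weights over the cube. Collect the pieces belonging to each weight, and pass to compact subsets, losing measure at most $2^{-\ell}$ in total. The indicators of these disjoint compact sets converge to the weights, weak$^*$ in $L^\infty(\mu)$, as $\ell\to\infty$. Their compositions with $U$ converge weak$^*$ in $L^\infty(\Omega)$.

In case (b), the $y_a$ are functions of $U$. Use the weights $(1\pm y_a)/(2P)$ to obtain sets $K_{a,\pm}$. Put $K_a=K_{a,+}\cup K_{a,-}$, and let $\sigma=\pm1$ on $U^{-1}(K_{a,\pm})$.

In case (c), use the weights $1/P$ to obtain sets $K_a$. For each pattern, choose a measurable $\sigma:\Omega\to\{\pm1\}$ such that $\sigma-y_a$ has integral zero over the intersection of $U^{-1}(K_a)$ with each dyadic cube of side $2^{-\ell}$ in $\R^N$. This is possible since $|y_a|\le1$.

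In both cases,
\begin{equation}
\sigma\,\one_{K_a}(U)\ \longrightarrow\ y_a/P\quad\text{weak$^*$ in $L^\infty(\Omega)$ as $\ell\to\infty$.}
\label{weak}
\end{equation}

\smallskip\noindent{\bf Step 3: the circuit.}
Fix $\ell$. Choose a smooth $H>0$, constant outside a compact set, with $\nabla H=\pm c_a/\omega_a$ near $K_{a,\pm}$ in case (b), and with $\nabla H=c_a/\omega_a$ near $K_a$ in case (c). Take smooth cutoffs $0\le\chi_a\le1$, equal to one on $K_a$, with disjoint supports inside these neighborhoods. Choose $\omega_0>0$ with $\omega_0\sup|\nabla H|\le M$, and set
\[
\omega=\sum_a\chi_a\omega_a+\Bigl(1-\sum_a\chi_a\Bigr)\omega_0,\qquad b=\sum_a\chi_ab_a .
\]
In the first-row case, set $b\equiv e_1$ instead. Then $|b|\le1$ and $|\omega\nabla H|\le M$ everywhere.

Take $Z=H(U)$ in case (b) and $Z=\sigma H(U)$ in case (c). At this steady state $\rho_z=-\omega(U)$, so condition (i) of Lemma~\ref{test} holds. The row vector $\rho_u$ equals $\omega\nabla H^T$ in case (b) and $\sigma\omega\nabla H^T$ in case (c). Hence the operator in Lemma~\ref{test} is
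\[
T_\ell(s)=L-s-\frac{s}{s+\omega}\,b\,\rho_u
=L-s-\sum_aw_a(s)\,\sigma\one_{K_a}(U)\,b_ac_a^T+\mathcal E_\ell(s).
\]
For all $s\in\Cp$, the potential $\mathcal E_\ell(s)$ is bounded by $M$ and is supported in a set of measure at most $2^{-\ell}$.

\smallskip\noindent{\bf Step 4: passing to the limit.}
Suppose that for infinitely many $\ell$ there are $s_\ell\in\Cp$ and $\phi_\ell$ with $\|\phi_\ell\|_2=1$ and $T_\ell(s_\ell)\phi_\ell=0$. Pairing with $\phi_\ell$ gives
\[
s_\ell+\|D^{1/2}\nabla\phi_\ell\|_2^2=O(1).
\]
Since $\mathrm{Re}[s_\ell]\ge0$, both terms are bounded. Along a subsequence, $s_\ell\to s\in\Cp$, and $\phi_\ell\to\phi\ne0$ strongly in $L^2$ and weakly in $H^1$. By (\ref{average}) and (\ref{weak}), the weak form of the equation passes to the limit and gives $T_*(s)\phi=0$. This contradicts Step 1. Thus condition (ii) holds for all large $\ell$, and in case (c) one value of $\ell$ serves all the patterns. \hfill$\Box$

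\subsection{Proof of Lemma~\ref{generic}}

(a) We use the transversality theorem \cite{Uhlenbeck}. If zero is a regular value of a smooth map $\Phi(x,X)$ of separable Banach manifolds, and each $\Phi(\cdot,X)$ is Fredholm of index zero, then zero is a regular value of $\Phi(\cdot,X)$ for a dense set of $X$.

Let $X$ range over $C(B;\R^{m\times m})$, extended by zero. Let $x=(\tau,\phi)$, where $0<\tau<1$ and $\phi$ is a real function in the domain of $\nabla^2$ with $\|\phi\|_2=1$. Put $\Phi=L_\tau\phi\in L^2$. For fixed $X$ this map is Fredholm of index zero. At a zero of $\Phi$, let $\psi$ be orthogonal to the range of the full derivative, which is closed. Varying $\phi$ gives $L_\tau^*\psi=0$, and varying $X$ gives $\psi\phi^T=0$ on $B$. Hence $\psi=0$ by (F2), and the theorem applies. For a dense set of $X$, the range of $L_\tau$ and the vector $V\phi$ span $L^2$ at every crossing. This says that the crossing is simple.

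(b) Simple crossings are isolated by (\ref{LS}), so there are finitely many. Near a crossing $\tau_0$, let $\mathcal M(\tau)$ be the matrix of $L_\tau$ on the spectral subspace of the eigenvalues close to zero, in a real analytic basis. It has corank one at $\tau_0$. The derivative $\mathcal M'(\tau_0)$, paired with the left and right null vectors given by $\psi$ and $\phi$, equals $\langle\psi,V\phi\rangle\ne0$. Hence $\det\mathcal M$ changes sign, and the parity of $\nu(L_\tau)$ changes. Between crossings the parity is constant. Finally, $\nu(L_0)$ has the parity of $\nu(L)$, and $\nu(L_1)=0$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{high}}

By linear independence, there are vectors $q(\tau_\pm)$ with
\[
q(\tau_\pm)^TD^{-1}p=1,\qquad
\bigl(q(\tau_\pm)^T\phi_\pm(\xi_0)\bigr)\bigl(\psi_\pm(\xi_0)^Tp\bigr)>0 .
\]
Let $q$ be the affine function with these values. Then $q(\tau)^TD^{-1}p=1$ for all $\tau$.

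Write $A_\tau=D^{-1}L_\tau=\nabla^2+\widetilde W_\tau$, where $\|\widetilde W_\tau\|\le C$. The $k$-th term of the Dyson series for $e^{tA_\tau}$ has a kernel bounded by $(Ct)^k\Gamma_t(\xi,\eta)/k!$. By (F3) and dominated convergence, the kernel of $e^{tA_\tau}$ is continuous in $(\tau,\xi,\eta)$ for each $t>0$, and
\[
|e^{tA_\tau}(\xi,\eta)-\Gamma_t(\xi,\eta)I|\le(e^{Ct}-1)\Gamma_t(\xi,\eta).
\]
We can therefore fix $\delta>0$ such that $q(\tau)^Te^{tA_\tau}(\xi,\eta)D^{-1}p\ge\Gamma_t(\xi,\eta)/2$ for $t\le\delta$. The identity $-A^{-1}=\int_0^\delta e^{tA}dt-e^{\delta A/2}A^{-1}e^{\delta A/2}$ gives
\begin{equation}
R_\tau=\gamma(\tau)\int_0^\delta e^{tA_\tau}D^{-1}dt+Q_\tau,\qquad
Q_\tau:=e^{\delta A_\tau/2}R_\tau D\,e^{\delta A_\tau/2}D^{-1}.
\label{split}
\end{equation}
Since $R_\tau$ is norm-continuous, this holds on the closed interval $[\tau_-,\tau_+]$, and the kernel of $Q_\tau$ is jointly continuous there. At the ends, $Q_{\tau_\pm}(\xi,\eta)=\phi_\pm(\xi)\psi_\pm(\eta)^T$. We obtain
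\[
q(\tau)^TR_\tau(\xi,\eta)p\ \ge\ \frac{\gamma(\tau)}2\int_0^\delta\Gamma_t(\xi,\eta)\,dt+q(\tau)^TQ_\tau(\xi,\eta)p .
\]
For $\tau$ in fixed small neighborhoods of $\tau_\pm$ and $\xi,\eta$ near $\xi_0$, the last term is positive. For the remaining $\tau$, it is bounded and $\gamma(\tau)$ is bounded away from zero. Since $N\ge2$, (F3) and Fatou's lemma show that the integral tends to infinity as $\xi,\eta\to\xi_0$. This proves (\ref{positive}). \hfill$\Box$

\subsection{Proof of Lemma~\ref{low}}

Choose $X$ by Lemma~\ref{generic}(a), and choose $\xi_0$ in the interior of $B$ at which no null vector $\phi$ or $\psi$ vanishes. Let $\mathcal I\subset(0,1)$ be a compact interval containing all crossings in its interior. These properties persist under small changes of $X$.

Let $L_\tau^{\rm l}$ and $L_\tau^{\rm r}$ be the restrictions of $L_\tau$ to the left and right of $\xi_0$, with the Dirichlet condition at $\xi_0$. The proof of Lemma~\ref{generic}(a) applies to each. After a small change of $X$ in $B$, their crossings in $(0,1)$ are therefore simple, and hence isolated. By (\ref{LS}), a further change $Y$ supported in $B$ to the left of $\xi_0$ moves a crossing of $L_\tau^{\rm l}$ by $-\langle\psi,Y\phi\rangle/\langle\psi,V\phi\rangle$ to first order, where $\phi,\psi$ are its null vectors. This functional is nonzero by (F2), and $L_\tau^{\rm r}$ is unaffected. We may thus assume that the two families have no common crossing in $\mathcal I$.

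Now fix consecutive crossings $\tau_\pm$ of $L_\tau$. Since $N=1$, (\ref{split}) and (F3) show that $R_\tau(\xi,\eta)$ is jointly continuous. Let $\tau_-<\tau<\tau_+$, and suppose that $R_\tau(\xi_0,\xi_0)v=0$. Then $R_\tau(\cdot,\xi_0)v$ belongs to $\ker L_\tau^{\rm l}\oplus\ker L_\tau^{\rm r}$, and it determines $v$ through the jump of its derivative at $\xi_0$. Hence the matrix $R_\tau(\xi_0,\xi_0)$ is invertible except at finitely many $\tau$, where its kernel has dimension one. At $\tau_\pm$ its kernel is $\psi_\pm(\xi_0)^\perp$.

Since $m\ge2$, all these kernels are proper subspaces. Choose $p$ outside their union, and put $q(\tau)=R_\tau(\xi_0,\xi_0)p$, extended continuously to $[0,1]$. Then $q(\tau)^TR_\tau(\xi_0,\xi_0)p=|q(\tau)|^2>0$ on $[\tau_-,\tau_+]$. By continuity, (\ref{positive}) holds for a small interval $E$ about $\xi_0$. \hfill$\Box$

\end{document}
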